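# Safe Replay Gates: A Stein Phenomenon and the Limits of Fixed-Gate Reservoir Sampling in Location Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated reservoir sampling multiplies the admission probability of a replay buffer by a fixed function of the arriving sample. Mahanty, Jin, and Zeng showed that a gate lowers the replay-gradient error below a critical capacity, which depends on the unknown class distribution. We ask how much the best gate can gain, and how much a *safe* gate can gain. A gate is safe if it is no worse than uniform sampling for every class mean and every stream length.

We consider $d$-dimensional gradients from a location family, under moment and nondegeneracy conditions. If the noise is unskewed, a safe gate with a positive gain exists exactly when $d\ge3$. For standard Gaussian noise, $q$ slots, and $N$ arrivals, we determine the optimal gains. As $d\to\infty$, $N/q\to\infty$, and $d/(2q)\to\beta$, the best safe gate retains exactly the fraction
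$$\frac{\beta e^{\beta+1}}{1+\beta e^{\beta+1}}$$
of the best unconstrained gain at a target mean. The unconstrained relative gain is asymptotic to $2\sqrt{\log\log(N/q)/d}$ whenever this quantity tends to zero. For fixed $d\ge3$ and $N\ge2q$, the best safe relative gain is $\Theta(\log q/q)$. All bounds concern fixed gates and i.i.d. arrivals.

## 1 Introduction

Replay-based class-incremental learning represents each earlier class by a few stored samples. Their average gradient stands in for the gradient of the class, so its mean-squared error is a natural measure of the buffer. Class-Balancing Reservoir Sampling (CBRS) [2, 3] keeps a uniform sample of each class. Its error is $V/q$, where $V$ is the gradient variance and $q$ is the per-class capacity.

Class-aware Latent Attention Replay (CLAR) [1] multiplies the reservoir admission probability by a *gate* computed from the Attention Leverage Score (ALS). The analysis in [1] covers every fixed gate with values in $[0,1]$. It shows that gating exchanges variance for bias, and that the exchange is favorable when $q$ is below a critical capacity $q^\star$.

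Two questions remain. First, the analysis does not bound the improvement available from a better gate. Second, $q^\star$ depends on the class distribution, while the gate is fixed before the samples arrive. A gate tuned at one checkpoint may therefore be harmful after the class has moved in the latent space. It is not evident that any gate can help somewhere without harming elsewhere.

We answer these questions when the unknown quantity is the class mean. The key observation is that, for Gaussian noise, a gate never loses to CBRS exactly when the $q$-th power of its acceptance rate is a superharmonic function of the mean. The contributions are as follows.

- **Existence.** For location families satisfying the assumptions of Section 3.1, some gate beats CBRS at every mean and stream length if and only if $d\ge3$ or the noise has a nonzero skewness vector. This holds at every capacity (Theorem 1).
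- **High dimension.** For standard Gaussian noise and long streams, we find the asymptotically optimal gain among all fixed gates and among safe gates, with exact constants (Theorem 2).
- **Fixed dimension.** For the same noise and fixed $d\ge3$, the optimal safe relative gain has order $\log q/q$ once $N\ge2q$ (Theorem 3).
- **The ALS gate.** In the Gaussian model, no nonconstant ALS gate is safe at any capacity (Corollary 1).

Section 2 reviews earlier work, Section 3 defines the problem and the gates, Section 4 states the results, and Section 5 concludes.

## 2 Related Work

### 2.1 Replay Selection

Reservoir sampling [2] and CBRS [3] select samples without regard to their content within a class. The closest work is [1], from which we take the buffer model and the error criterion. Our Lemma 1 is a rearrangement of its exact error formula. That work compares a given gate with CBRS on a given distribution. We know of no earlier result that optimizes over these gates or compares them with CBRS uniformly over a family of distributions.

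### 2.2 Data Selection for Mean Estimation

Herding [4], kernel thinning [5], subset selection [6, 7], and limited-retention algorithms [8] choose samples jointly, so that their errors cancel. Such rules can outperform fixed gates, and our lower bounds do not apply to them. Kolossov, Montanari, and Tandon [9] show that biased subsampling can improve on unbiased subsampling in empirical risk minimization. Adding a floor to a targeted sampling distribution is the idea of defensive importance sampling [10]. Our optimal gate also has a floor, although the stored samples are not reweighted.

### 2.3 The Stein Phenomenon

The Gaussian sample mean is inadmissible exactly in dimensions $d\ge3$ [11]. Brown extended the phenomenon to location families and connected it to recurrence [12, 13]. Stein showed that a Bayes estimator is minimax if the square root of its marginal density is superharmonic [14]. The trade-off between risk at one point and maximum risk is also classical [15].

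We borrow superharmonic perturbations and the recurrence argument from this literature. Its theorems do not apply directly, because they modify the estimator. In replay, the estimator is the plain buffer average, and only the selection may change.

## 3 Methodology

### 3.1 Problem Setting

*Stream and buffer.* The gradients of one class are $g_n=\theta+\xi_n\in\mathbb R^d$, where $\theta$ is unknown and the $\xi_n$ are i.i.d. copies of a centered vector $\xi$. A *gate* is a measurable function $h:\mathbb R^d\to[0,1]$ whose acceptance rate
$$H(\theta)=\mathbb E\,h(\theta+\xi)$$
is positive for all $\theta$. As in [1], the first $q\ge1$ arrivals fill the buffer. Arrival $n>q$ then overwrites a uniformly chosen slot with probability $(q/n)h(g_n)$.

Let $\bar g$ be the buffer average after $N>q$ arrivals, and let $V=\mathbb E\|\xi\|^2$. The *gain* over CBRS is
$$G_h(\theta,N)=1-\frac{\mathbb E\|\bar g-\theta\|^2}{V/q}.$$
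The value $N=\infty$ denotes the limit as $N\to\infty$. We write $L=\sum_{n=q+1}^N1/n$, which differs from $\log(N/q)$ by at most one.

*Assumptions.* The noise has a Lebesgue density and finite moments of all orders. Put
$$K=\|\xi\|^2-V,\qquad \mathbf s=\mathbb E[K\xi],\qquad M=\mathbb E[K\xi\xi^\top].$$
We call $\mathbf s$ the skewness vector, and we assume that $M$ is positive definite. This condition holds for independent coordinates, for spherically symmetric noise, and for every nondegenerate Gaussian. The *Gaussian model* is the case $\xi\sim\mathcal N(0,I_d)$.

*Relation to CLAR.* Each such stream is an instance of the logistic model in [1, Theorem 1]. In its notation, take $z=(g,1)$, label and class weight equal to one, and $\mathbf A_{c'}z=(-2,\dots,-2,0)^\top$. Take $\Omega(\mathbf v)=\frac\mu2\|\mathbf v\|^2-\mathbf v^\top(\theta,0)$. Then $\mathbf v^\star=0$ and the sample gradient is $(g,0)$. The same error also measures the accuracy of a class prototype computed from stored features $g$.

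### 3.2 Safe Gates

A gate is **safe** at capacity $q$ if $G_h(\theta,N)\ge0$ for every $\theta$ and every $N>q$.

Some restriction on the distributions is necessary. If $h(g)>h(g')$, the two-point law with mass $1/3$ at $g$ and $2/3$ at $g'$ makes the gate favor the point farther from the mean. The gate then loses to CBRS by the computation in Appendix A.

Fix a target mean $\theta_0$, such as the class mean at the last checkpoint, and define
$$\Gamma=\sup_h G_h(\theta_0,N),\qquad \Gamma_{\rm safe}=\sup_{h\text{ safe}}G_h(\theta_0,N).$$
The gates may depend on $d,q,N$, and $\theta_0$. By translation, neither supremum depends on $\theta_0$, so we take $\theta_0=0$. In particular, every safe gate has error at least $(1-\Gamma_{\rm safe})V/q$ at every mean.

### 3.3 Two Gate Constructions

For the Gaussian model with $d\ge3$, the *power gate* is
$$h_q(g)=\Big(1+\frac{\|g\|^2}{d}\Big)^{-\gamma},\qquad \gamma=\frac{d-2}{2q}. \tag{3.1}$$

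The *ball-and-floor gate* has parameters $x,\varepsilon\in(0,1)$, $c>0$, and $q'\ge q$. With $\pi_x=\Pr(\|\xi\|^2\le(1-x)d)$, it is
$$h(g)=\frac{\mathbf 1\{\|g\|^2\le(1-x)d\}+\pi_x\big(c+\varepsilon h_{q'}(g)\big)}{2+c}. \tag{3.2}$$
The ball reduces variance when the mean is near the target. As the mean moves away, the floor $c$ takes over the admissions before the bias outweighs this reduction. The small power-gate term controls very distant means.

## 4 Theoretical Analysis of Safe Gates

All proofs are in the Appendix.

### 4.1 Safety Criterion

Define
$$A(\theta)=\frac{\mathbb E[K\,h(\theta+\xi)]}{H(\theta)},\qquad \delta(\theta)=\frac{\mathbb E[\xi\,h(\theta+\xi)]}{H(\theta)}.$$
Let $\rho=\rho(\theta,N)$ be the probability that a given slot has been overwritten after $N$ arrivals.

**Lemma 1 (Gain bounds).** *For every gate, $1-e^{-HL}\le\rho\le\min\{1,HL\}$ and*
$$-\frac\rho V\big(A+(q-1)\|\delta\|^2\big)\le G_h(\theta,N)\le-\frac\rho V A. \tag{4.1}$$
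*The left inequality is an equality at $N=\infty$. Hence $h$ is safe exactly when $A+(q-1)\|\delta\|^2\le0$ everywhere, and safety at one capacity implies safety at all smaller capacities.*

When $\delta\ne0$, the critical capacity of [1] equals $1-A/\|\delta\|^2$. Safety thus requires $q\le q^\star$ simultaneously for all means.

**Proposition 1 (Superharmonic criterion).** *In the Gaussian model, $h$ is safe at capacity $q$ if and only if $\Delta(H^q)\le0$ on $\mathbb R^d$. For $d\ge3$, the power gate $h_q$ has a strictly positive gain for every $\theta$ and every $N>q$.*

### 4.2 Existence of Improving Safe Gates

**Theorem 1 (Dimension threshold).** *Fix $q\ge1$ and a noise law satisfying the assumptions of Section 3.1.*

1. *If $d\ge3$ or $\mathbf s\ne0$, some gate, depending on $q$ and the noise law, has $G_h(\theta,N)>0$ for all $\theta$ and all $N>q$.*
2. *If $d\le2$ and $\mathbf s=0$, every safe gate has $G_h\equiv0$.*

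### 4.3 Optimal Gain and the Price of Safety

Let $I(x)=-x-\log(1-x)$. For $1<L<\infty$, define $b_*\in(0,1)$ by
$$\frac d2\,I(b_*)=\log L,$$
and set $b_*=1$ when $N=\infty$.

**Theorem 2 (Optimal gain in high dimension).** *In the Gaussian model, let $d\to\infty$, $N/q\to\infty$, and $d/(2q)\to\beta\in[0,\infty]$, where $N=\infty$ is allowed. Then*
$$\frac{\Gamma}{b_*}\to1,\qquad \frac{\Gamma_{\rm safe}}{\Gamma}\to p(\beta)=\frac{\beta e^{\beta+1}}{1+\beta e^{\beta+1}},$$
*with $p(\infty)=1$. For $\beta>0$, safe gates of the form (3.2) attain the second limit.*

The limiting ratio does not depend on how fast the stream grows. The table lists some of its values.

| $q/d$ | 1/8 | 1/4 | 1/2 | 1 | 2 | 4 | 16 |
|---|---|---|---|---|---|---|---|
| $p(d/2q)$ | 0.998 | 0.976 | 0.881 | 0.691 | 0.466 | 0.278 | 0.081 |

Since $p(\beta)\sim e\beta$ as $\beta\to0$, one might expect a safe gain of order $1/q$ in fixed dimension. The true order is larger by a logarithm.

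**Theorem 3 (Optimal gain in fixed dimension).** *In the Gaussian model, let $d\ge3$ and $\gamma=(d-2)/(2q)$. For $q\ge2d$ and every $N>q$,*
$$\Gamma_{\rm safe}\le27\,\gamma\log(1/\gamma).$$
*There are $c_d>0$ and $q_d$, depending only on $d$, such that $\Gamma_{\rm safe}\ge c_d\log q/q$ whenever $q\ge q_d$ and $N\ge2q$.*

### 4.4 Implications for CLAR

*The ALS gate.* For $z=(g,1)$ and fixed attention parameters, the gate of [1] is $h(g)=\tanh(\sqrt{Q(g)}/2)$. Here $Q=\mathrm{ALS}^2$ is a nonnegative quadratic polynomial.

**Corollary 1.** *In the Gaussian model, suppose that $Q$ is nonconstant, and let $\theta$ minimize $Q$. Then the ALS gate has $G_h(\theta,N)<0$ for every $q\ge1$ and every $N>q$.*

This is a worst-case statement, and it is consistent with ALS helping on particular data.

*Stream length.* If $\log\log(N/q)=o(d)$ in Theorem 2, then
$$\Gamma\sim2\sqrt{\frac{\log\log(N/q)}{d}}.$$
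Removing a constant fraction of the CBRS error in the Gaussian model therefore requires a stream that is doubly exponential in $d$. This holds for every fixed gate, even one designed with knowledge of the mean.

*Capacity.* Theorem 2 gives a counterpart of the critical capacity that does not depend on the mean. Safety is asymptotically free when $q\ll d$. It costs half of the gain at $q\approx1.8d$, and almost all of the gain when $q\gg d$.

*Scope.* The results use the admission schedule $q/n$, a fixed gate, and i.i.d. arrivals, as in the analysis of [1]. Safety ranges over translations of one noise law. The optimal gains are proved only for standard Gaussian noise. We make no claim about gates updated from the buffer or about end-to-end classification accuracy.

## 5 Conclusion

In the location families considered here, selection alone produces a Stein phenomenon. From dimension three on, a fixed gate can improve on uniform replay at every mean. For standard Gaussian noise, matching bounds determine the optimal improvement, with exact constants for long streams in high dimension and up to constants for safe gates in fixed dimension. The optimal gain under anisotropic noise remains open.

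## References

[1] A. Mahanty, R. Jin, Y. Zeng. Class-aware Latent Attention Replay (CLAR): Class incremental hazard diagnosis for resilient AI in the Manufacturing Industrial Internet. arXiv, October 2026.

[2] J. S. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Software* 11, 1985.

[3] A. Chrysakis, M.-F. Moens. Online continual learning from imbalanced data. *ICML*, 2020.

[4] M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

[5] R. Dwivedi, L. Mackey. Kernel thinning. arXiv:2105.05842.

[6] S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572.

[7] D. Barak-Pelleg, D. Berend. Power and limits of subset selection in statistical estimation. arXiv:2607.03391.

[8] N. Immorlica, B. Lucier, M. Mobius, J. Siderius. Online algorithms with limited data retention. arXiv:2404.10997.

[9] G. Kolossov, A. Montanari, P. Tandon. Towards a statistical theory of data selection under weak supervision. *ICLR*, 2024.

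[10] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 1995.

[11] C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symposium*, 1956.

[12] L. D. Brown. On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37, 1966.

[13] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 1971.

[14] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

[15] P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.

[16] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed., Chapter XV. Cambridge, 1944.

# Appendix

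## A Proofs of Lemma 1 and Corollary 1

We use the representation from [1]. Admissions are independent events with probabilities $qH/n$, so $\rho=1-\prod_{n=q+1}^N(1-H/n)$. This gives the bounds on $\rho$.

Condition on the admission times and slot choices, and let $J$ be the number of overwritten slots. The slots are then independent. After subtracting $\theta$, an initial entry has mean $0$ and second moment $V$. An overwritten entry has mean $\delta$ and second moment $V+A$. Therefore
$$q^2\,\mathbb E\|\bar g-\theta\|^2=qV+A\,\mathbb EJ+\|\delta\|^2\,\mathbb E[J(J-1)].$$
Now $\mathbb EJ=q\rho$ and $0\le J(J-1)\le(q-1)J$. Also $J\to q$ almost surely as $N\to\infty$. This proves Lemma 1.

For Corollary 1, write $\xi=r\sigma$ with independent radius $r$ and direction $\sigma$. Since $\theta$ minimizes $Q$, the map $r\mapsto h(\theta+r\sigma)$ is strictly increasing for almost every $\sigma$. Its covariance with $r^2$ is thus positive. Hence $A(\theta)>0$, and (4.1) applies. ∎

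## B Proof of Proposition 1 and Radial Reduction

Differentiating the Gaussian density gives $\nabla H=H\delta$ and $\Delta H=HA$. Define
$$\mathcal D(H)=\frac12\Big(\Delta H+(q-1)\frac{\|\nabla H\|^2}{H}\Big)=\frac{\Delta(H^q)}{2qH^{q-1}}.$$
By Lemma 1, safety is equivalent to $\mathcal D(H)\le0$. For positive mixtures, the Cauchy–Schwarz inequality gives
$$\mathcal D\Big(\int H_y\,dm(y)\Big)\le\int\mathcal D(H_y)\,dm(y). \tag{B.1}$$
In each use below, the derivatives of $H_y$ are locally bounded uniformly in $y$, so differentiation under the integral is valid.

Put $a=d/2$, and write radial functions in the variable $\lambda=\|\theta\|^2/2$. Then
$$\mathcal D(H)=\lambda H''+aH'+(q-1)\lambda (H')^2/H. \tag{B.2}$$
The power gate is $(1+\lambda/a)^{-\gamma}$ with $q\gamma=a-1$. Substitution gives $\mathcal D(h_q)=-\gamma(1+\lambda/a)^{-\gamma-2}$.

Its acceptance rate $H_q$ is a mixture of translates of $h_q$. By (B.1), Jensen's inequality, and $\mathbb E\|\theta+\xi\|^2/2=a+\lambda$,
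$$\mathcal D(H_q)\le-\gamma\,(2+\lambda/a)^{-\gamma-2}<0. \tag{B.3}$$
Together with (4.1), this proves Proposition 1. ∎

**Lemma 2 (Radial reduction).** *In the Gaussian model, both suprema $\Gamma$ and $\Gamma_{\rm safe}$ may be restricted to radial gates. For such a gate, $G_h(0,N)=-\rho A(0)/d$. If it is safe and $d\ge3$, then $H(\lambda)$ is nonincreasing and $\lambda^\gamma H(\lambda)$ is nondecreasing.*

*Proof.* Average $h$ over the orthogonal group. This preserves safety by (B.1). It leaves $H(0)$, $A(0)$, and $\rho(0,N)$ unchanged, and it makes $\delta(0)=0$. The averaged gate therefore attains the upper bound in (4.1) for the original gate.

For a safe radial gate, $U=H^q$ satisfies $(\lambda^aU')'\le0$. Since $\lambda^aU'\to0$ as $\lambda\to0$, we have $U'\le0$. Moreover, $U'(y)\le U'(\lambda)(\lambda/y)^a$ for $y\ge\lambda$. Integrating over $y\in[\lambda,\infty)$ and using $U>0$ gives
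$$(a-1)U(\lambda)+\lambda U'(\lambda)\ge0.$$
This is equivalent to $(\lambda^\gamma H)'\ge0$. ∎

## C Proof of Theorem 1

Constants in this section depend only on the noise law, and $\varepsilon,\eta\in(0,1)$. We repeatedly use $\mathbb EK=0$ and $\mathbb E\xi=0$.

*Case $\mathbf s\ne0$.* Let $e=\mathbf s/\|\mathbf s\|$ and
$$h(g)=\tfrac12-\tfrac1{2\pi}\arctan(\varepsilon e^\top g)\in[\tfrac14,\tfrac34].$$
Put $w=\varepsilon e^\top\theta$. The first two derivatives of $\arctan$ at $w+v$ are bounded in absolute value by $C(1+v^2)/(1+w^2)$. Taylor's formula gives, uniformly in $\theta$,
$$HA=-\frac{\varepsilon\|\mathbf s\|+O(\varepsilon^2)}{2\pi(1+w^2)},\qquad H\|\delta\|\le\frac{C\varepsilon}{1+w^2}.$$
For $\varepsilon$ small enough, depending on $q$, we get $A+(q-1)\|\delta\|^2<0$ everywhere. Lemma 1 then gives a positive gain.

*Case $\mathbf s=0$ and $d\ge3$.* Let $u(x)=(1+x^\top M^{-1}x)^{-1/4}$. Direct differentiation gives
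$$\operatorname{tr}(M\nabla^2u)=-\tfrac12u^9\big[d+(d-\tfrac52)x^\top M^{-1}x\big]\le-\tfrac14u^5.$$
For $j\le3$ we have $\|\nabla^ju(x)\|\le C(1+\|x\|)^{-j-1/2}$. Since $1+\|x\|\le(1+\|x+v\|)(1+\|v\|)$, it follows that
$$\|\nabla^ju(x+v)\|\le C(1+\|v\|)^4u(x)^{2j+1}.$$

Take $h(g)=\frac12(1+\eta u(\varepsilon g))$. With $u$ evaluated at $\varepsilon\theta$, Taylor's formula yields
$$HA\le\tfrac\eta2\big(-\tfrac18\varepsilon^2u^5+C\varepsilon^3u^7\big),\qquad H\|\delta\|\le C\eta\varepsilon u^3.$$
Because $u\le1$ and $H\ge1/2$,
$$H\big(A+(q-1)\|\delta\|^2\big)\le\eta\varepsilon^2u^5\big(-\tfrac1{16}+C\varepsilon+Cq\eta\big).$$
This is negative for small $\varepsilon$ and $\eta$, which completes part 1.

*Case $\mathbf s=0$ and $d\le2$.* Let $h$ be safe. Then $f=-HA$ is nonnegative. It is also continuous, being the convolution of a bounded function with an integrable one. For $\varphi\in C_c^\infty$, Taylor's formula with integral remainder gives
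$$\int f\varphi=-\int h(x)\,\mathbb E[K\varphi(x-\xi)]\,dx\le\tfrac12\|\operatorname{tr}(M\nabla^2\varphi)\|_{L^1}+C\|\nabla^3\varphi\|_{L^1}.$$
Apply this to $\varphi(\cdot/R)$, where $\varphi\ge0$ equals one near the origin. The two terms on the right scale as $R^{d-2}$ and $R^{d-3}$. For $d=1$, Fatou's lemma gives $\int f=0$ as $R\to\infty$. For $d=2$, it gives
$$\int f\le\tfrac12\|\operatorname{tr}(M\nabla^2\varphi)\|_{L^1}.$$

Choose $\varphi(x)=\chi(T^{-1}\log\|M^{-1/2}x\|)$, where $\chi\ge0$ is smooth, equals one on $(-\infty,0]$, and vanishes on $[1,\infty)$. The right side is then $\pi\sqrt{\det M}\,\|\chi''\|_{L^1}/T$, which tends to zero as $T\to\infty$.

In both dimensions $A\equiv0$, and (4.1) gives $0\le G_h\le0$. ∎

## D Proof of Theorem 2

### D.1 Shell Decomposition

Index spheres about the origin by $b=1-\|g\|^2/d\le1$, and let $P$ be the law of $b$ when $\theta=0$. The likelihood ratio $e^{\theta^\top g-\lambda}$ has average
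$$\Phi_b(\lambda)=e^{-\lambda}F\big(a(1-b)\lambda\big),\qquad F(z)=\sum_{j\ge0}\frac{z^j}{j!\,a(a+1)\cdots(a+j-1)},$$
over sphere $b$. This follows by expanding the exponential and using the even moments of a uniform direction.

For a radial gate, put $d\mu=\rho h\,dP/H(0)$, where $\rho=\rho(0,N)$. Lemmas 1 and 2 give
$$\mu(\mathbb R)\le1,\qquad \mu\le LP,\qquad G_h(0,N)=\int b\,d\mu,\qquad \frac{\rho H(\lambda)}{H(0)}=\int\Phi_b(\lambda)\,d\mu. \tag{D.1}$$

**Lemma 3 (Shell estimates).** *The function $k_b(\lambda)=-\Phi_b'(\lambda)/\Phi_b(\lambda)$ is nondecreasing in $b$. It is nondecreasing and concave in $\lambda\ge0$, with $k_b(0)=b$ and*
$$b\le k_b(\lambda)\le\min\{1,\ b+(1-b)^2\lambda/a\}.$$

*Proof.* The product formula for Bessel functions [16, §15.41] states that $F(z)=\prod_j(1+z/\zeta_j)$, where $2\sqrt{\zeta_j}$ runs over the positive zeros of $J_{a-1}$. Comparing coefficients gives $\sum\zeta_j^{-1}=1/a$ and $\sum\zeta_j^{-2}=1/(a^2(a+1))$. With $t=a(1-b)$,
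$$k_b(\lambda)=1-\sum_j\frac{t}{\zeta_j+t\lambda}.$$
Monotonicity, concavity, and $k_b\le1$ follow term by term. Finally, $k_b(0)=b$ and $k_b'(0)=(1-b)^2/(a+1)$, so concavity gives the remaining bound. ∎

Put $\ell=\log L$, which tends to infinity. Since $I(x)\le x^2$ on $[0,1/2]$,
$$ab_*^2\ge\min\{\ell,a/4\}\to\infty. \tag{D.2}$$

### D.2 Unconstrained Gates

Under $P$, the variable $1-b$ has the gamma law with shape and rate $a$. Let $Z$ have this law. Changing measure to the law of $(1-x)Z$ gives, for $0<x<1$,
$$\pi_x=P(b\ge x)=e^{-aI(x)}\,\mathbb E\big[e^{ax(Z-1)}\mathbf 1\{Z\le1\}\big].$$
By the central limit theorem, $\Pr(1-a^{-1/2}\le Z\le1)\ge1/4$ for large $a$. Using $I(x)\ge x^2/2$, we obtain
$$\tfrac14e^{-aI(x)-\sqrt{2aI(x)}}\le\pi_x\le e^{-aI(x)}.$$

Write $\omega=b/b_*$. The function $I$ is convex with $I(0)=0$, so $\mu\le LP$ gives $\mu(\omega>y)\le e^{-\ell(y-1)}$ for $y>1$. Hence every radial gate satisfies
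$$\int(\omega-1)_+\,d\mu\le1/\ell. \tag{D.3}$$
For fixed $\varepsilon\in(0,1)$ and $x=(1-\varepsilon)b_*$, convexity also gives
$$L\pi_x\ge\tfrac14e^{\varepsilon\ell-\sqrt{2\ell}}\to\infty. \tag{D.4}$$
When $N=\infty$, the left sides of (D.3) and (D.4) are $0$ and $\infty$, respectively.

By (D.1) and (D.3), $\Gamma\le b_*(1+1/\ell)$. Conversely, the gate $\mathbf 1\{b\ge x\}$ has gain at least $(1-e^{-L\pi_x})x$. Since $\varepsilon$ is arbitrary, $\Gamma/b_*\to1$.

### D.3 Upper Bound for Safe Gates

For $\beta=\infty$ there is nothing to prove, so let $\beta<\infty$. Take any sequence of safe radial gates. We show that $\limsup G_h(0,N)/b_*\le p(\beta)$, passing first to a subsequence that attains this upper limit.

*Step 1: outer shells are negligible.* Fix $\varepsilon\in(0,1)$ and $v\ge0$, and put $\Lambda=\varepsilon ab_*/8$. By (D.2), $v/b_*\le\Lambda$ eventually. For $b\le-\varepsilon b_*$ and $\lambda\le\Lambda$, Lemma 3 gives
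$$k_b(\lambda)\le k_{-\varepsilon b_*}(\lambda)\le-\varepsilon b_*+4\lambda/a\le-\varepsilon b_*/2.$$
Integrating from $v/b_*$ to $\Lambda$ yields
$$\Phi_b(v/b_*)\le\Phi_b(\Lambda)\exp\big(\varepsilon v/2-\varepsilon^2ab_*^2/16\big).$$
By Lemma 2 and (D.1), $\int\Phi_b(\Lambda)\,d\mu\le1$. Therefore
$$\int_{\omega\le-\varepsilon}\Phi_b(v/b_*)\,d\mu\to0. \tag{D.5}$$

*Step 2: the limit is a Laplace transform.* Consider the image of $\mu$ under $b\mapsto\omega$. By (D.3), and by (D.5) with $v=0$, a subsequence converges weakly to a measure $\nu$ on $[0,1]$ of mass at most one. Since $\omega\le\min\{\omega_+,1\}+(\omega-1)_+$,
$$\limsup G_h(0,N)/b_*\le\int\omega\,d\nu.$$

For $\omega\ge-1$, integrating the bounds of Lemma 3 gives
$$e^{-\omega v-2v^2/(ab_*^2)}\le\Phi_b(v/b_*)\le e^{-\omega v}.$$
Together with (D.1), (D.2), and (D.5), this implies
$$\frac{\rho H(v/b_*)}{H(0)}\to W(v)=\int_{[0,1]}e^{-\omega v}\,d\nu(\omega)$$
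for every $v\ge0$.

*Step 3: one constraint determines the optimum.* Since $\gamma\to\beta$, Lemma 2 shows that $v^\beta W(v)$ is nondecreasing on $(0,\infty)$. Its derivative at $v=\beta+1$ is thus nonnegative:
$$\int\big(\beta-(\beta+1)\omega\big)e^{-(\beta+1)\omega}\,d\nu\ge0.$$
The function $y\mapsto(\beta-y)e^{-y}$ is convex on $[0,\beta+1]$. The integrand is therefore at most its chord, $\beta(1-\omega)-e^{-\beta-1}\omega$. As $\nu$ has mass at most one,
$$\int\omega\,d\nu\le\frac{\beta}{\beta+e^{-\beta-1}}=p(\beta).$$

### D.4 Attainment

For $\beta=0$, the constant gate suffices. Otherwise fix $0<\alpha<\alpha_1<\beta$ and $\varepsilon\in(0,1)$. Use the gate (3.2) with
$$x=(1-\varepsilon)b_*,\qquad c=\frac1{\alpha e^{\alpha+1}},\qquad q'=\lceil a/\alpha_1\rceil.$$
Eventually $q'\ge q$, so it suffices to prove safety at capacity $q'$. In this subsection, $\mathcal D$ and $\gamma$ refer to $q'$. Thus $\gamma\to\alpha_1$.

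*Safety.* The acceptance rate is
$$H=\frac1{2+c}\int_{b\ge x}\big(\Phi_b+c+\varepsilon H_{q'}\big)\,dP(b).$$
By (B.1), it is enough to show that, eventually,
$$\mathcal D(\Phi_b+c)+\varepsilon\mathcal D(H_{q'})\le0\quad\text{for all }b\in[x,1],\ \lambda\ge0. \tag{D.6}$$

Write $\Phi=\Phi_b(\lambda)$, $k=k_b(\lambda)\in[x,1]$, and $u=\lambda k$. Since $\Phi''=(k^2-k')\Phi\le k^2\Phi$, equation (B.2) gives
$$\mathcal D(\Phi_b+c)\le k\Phi\Big[u-a+(q'-1)\frac{u\Phi}{\Phi+c}\Big]. \tag{D.7}$$
Concavity of $k_b$ gives $-\log\Phi\ge\lambda(b+k)/2$. We also have $b\ge0$, $k-b\le\lambda/a$, and $\lambda\le u/x$. Hence
$$\Phi\le e^{-u/2}\qquad\text{and}\qquad\Phi\le e^{-u+u^2/(2ax^2)}.$$

Choose a constant $u_0$ such that $ue^{-u/2}\le c\alpha$ for $u\ge u_0$. On that range, the first bound gives $u\Phi/(\Phi+c)\le\alpha$. For $u\le u_0$, the second bound and (D.2) give $\Phi\le(1+o(1))e^{-u}$ uniformly. Moreover,
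$$\frac{ue^{-u}}{e^{-u}+c}\le\alpha,$$
because $(u-\alpha)e^{-u}\le e^{-\alpha-1}=c\alpha$. Thus $u\Phi/(\Phi+c)\le\alpha+o(1)$ uniformly in $b$ and $\lambda$.

Put $\tau=(1-\alpha/\alpha_1)/2>0$. Eventually (D.7) becomes
$$\mathcal D(\Phi_b+c)\le k\Phi\,(u-\tau a).$$
If $u\le\tau a$, this is nonpositive, and (D.6) follows from (B.3). Suppose that $u>\tau a$. Eventually $ax\ge1$, so $\lambda/a\le u$. By (B.3), the left side of (D.6) is then at most
$$ue^{-u/2}-\varepsilon\gamma(2+u)^{-\gamma-2}.$$
This is negative for all $u>\tau a$ once $a$ is large. The gate is therefore safe.

*Gain.* We have
$$\frac{\pi_x}{2+c}\le H(0)\le\frac{\pi_x(1+c+\varepsilon)}{2+c},$$
so $\rho\to1$ by (D.4). Also $\int b\,dP=0$, and $\int b\,h_{q'}\,dP\ge0$ because $h_{q'}$ increases with $b$. By (D.1),
$$G_h(0,N)\ge\frac{\rho x}{1+c+\varepsilon}.$$
Since $1/(1+c)=p(\alpha)$, letting $\varepsilon\to0$ and then $\alpha\to\beta$ gives $\liminf\Gamma_{\rm safe}/b_*\ge p(\beta)$. A diagonal choice of parameters gives one sequence of gates attaining this limit. ∎

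## E Proof of Theorem 3

*Upper bound.* Let $h$ be safe and radial. Regard $H$ again as a function of $\theta$, and put $R(z)=H(ze_1)/H(0)$. The Gaussian integral defines $R$ as an entire function. By Lemma 2,
$$|R(r+iy)|\le e^{y^2/2}R(r)\le e^{y^2/2}.$$
Let $f(z)=R(z)-R(2z)$. On the real axis, Lemma 2 also gives $0\le f\le1-4^{-\gamma}\le2\gamma$.

Put $m=\log(1/\gamma)$, which exceeds one because $q\ge2d$. On the strip $|\operatorname{Im}z|\le\sqrt m$ we have $|f|\le2e^{2m}=2\gamma e^{3m}$. Hadamard's three-lines theorem, applied to each half of the strip, gives
$$|f(z)|\le2\gamma\,e^{3\sqrt m\,|\operatorname{Im}z|}.$$
Cauchy's estimate on the circle $|z|=m^{-1/2}$ now yields $|f''(0)|\le4e^3\gamma m$. By radial symmetry, $f''(0)=-3R''(0)=-3A(0)/d$. Lemma 2 therefore gives
$$G_h(0,N)\le\tfrac43e^3\gamma m\le27\gamma m.$$

*Lower bound.* Constants now depend only on $d$. Let $\psi\ge0$ be a nonzero even Schwartz function whose Fourier transform is supported in the unit ball. For example, square a real even Schwartz function with spectrum in the ball of radius $1/2$. Put
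$$f=\psi*(1+\|\cdot\|)^{-d-1}.$$
Then $f(x)$ is bounded above and below by positive multiples of $(1+\|x\|)^{-d-1}$.

Let $u>0$ be the Newtonian potential of $f$, so that $-\Delta u=f$. Splitting the following integral at $\|x-y\|=(1+\|x\|)/2$ gives
$$\|\nabla u(x)\|\le C\int\frac{f(y)}{\|x-y\|^{d-1}}\,dy\le C'(1+\|x\|)^{1-d}.$$
Since $2d-2\ge d+1$, it follows that $\|\nabla u\|^2\le C_1f$.

Write $u(x)=\int e^{i\zeta^\top x}\hat u(\zeta)\,d\zeta$. The transform $\hat u=\hat f/\|\zeta\|^2$ is real, even, and supported in the unit ball. It is integrable because $\hat f$ is bounded and $d\ge3$. With $T=\sqrt{\log q}$, define
$$w(g)=\int e^{iT\zeta^\top g}\,e^{T^2\|\zeta\|^2/2}\,\hat u(\zeta)\,d\zeta.$$
This function is real, and it satisfies $|w|\le C\sqrt q$ and $\mathbb E\,w(\theta+\xi)=u(T\theta)$.

Set $\eta=1/(C_1q)$ and $h=(1+\eta w)/2$. For large $q$, this is a gate, with $H(\theta)=(1+\eta u(T\theta))/2\ge1/2$. It is safe because
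$$2\mathcal D(H)\le\frac{\eta T^2}{2}\big(-f+q\eta\|\nabla u\|^2\big)(T\theta)\le0.$$

Since $h$ is even, $\delta(0)=0$. For $N\ge2q$ we have $L\ge1/2$, so $\rho\ge1-e^{-1/4}$. Lemma 1 gives
$$G_h(0,N)=\frac{\rho\,\eta T^2f(0)}{2d\,H(0)}\ge c_d\,\frac{\log q}{q}.\qquad∎$$
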